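\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Paragraph}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\SubParagraph}[1]{\par\smallskip\noindent\emph{#1}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\edge}[1]{\xrightarrow{#1}}
\newcommand{\PSPACE}{\mathbf{PSPACE}}
\newcommand{\NPSPACE}{\mathbf{NPSPACE}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\Prog}{\mathsf{P}}
\newcommand{\Tid}{\mathsf{Tid}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Lab}{\mathsf{Lab}}
\newcommand{\sbef}{\mathsf{sb}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\mb}{\mathsf{mb}}
\newcommand{\po}{\mathsf{po}}
\newcommand{\mo}{\mathsf{mo}}
\newcommand{\fr}{\mathsf{fr}}
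\newcommand{\rd}{\mathtt{r}}
\newcommand{\wt}{\mathtt{w}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\last}{\mathit{last}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Mach}{\mathcal{M}_{\Prog}}
\newcommand{\Silent}{\textsc{Silent}}
\newcommand{\Open}{\textsc{Open}}
\newcommand{\Issue}{\textsc{Issue}}
\newcommand{\Read}{\textsc{Read}}
\newcommand{\Write}{\textsc{Write}}

\title{A Short Proof that Robustness against\\
Prefix-Closed KAT Memory Models Is in PSPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concurrent program is \emph{robust} against a weak memory model if the model
allows it no executions beyond those of Sequential Consistency.
Conrado, Spengler, Atig and Pavlogiannis recently showed that, for programs over
finite domains, robustness is in $\PSPACE$ against every prefix-closed memory model
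definable in Kleene Algebra with Tests (KAT).
Their proof encodes graphs of bounded pathwidth as words of a graph algebra, and
filters these words through a product of seven automata.

We give a short, self-contained proof of the same theorem, based on two observations.
First, a smallest counterexample to robustness can be produced by a plain
shared-memory interpreter that may have two events in progress at once.
Every completed run of this interpreter yields an execution of the program, so neither
an encoding nor a validity check is needed.
Second, a forbidden cycle can be read starting from the place where it was closed, so
consistency can be tracked with a single transitive-closure table.
\end{abstract}

\section{Introduction}\label{sec:intro}

Under Sequential Consistency ($\SC$), threads take turns operating on one shared
memory~\cite{Lamport79}.
Compilers and processors promise less than this, and their promise is recorded in a
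\emph{memory model}.
A program is \emph{robust} against a model $\MM$ if all its executions under $\MM$ are
also possible under $\SC$.
Its author may then ignore $\MM$ and reason about interleavings.

For programs over finite domains, robustness was first placed in $\PSPACE$ one model at
a time, for instance for TSO~\cite{BMM11,BDM13}, POWER~\cite{DM14},
Release/Acquire~\cite{LM19} and a C11-style model~\cite{ML21}.
Conrado, Spengler, Atig and Pavlogiannis~\cite{CSAP26} then proved a metatheorem that
covers every prefix-closed model expressible in Kleene Algebra with Tests
(KAT)~\cite{Kozen97,Kater23}.
This class includes TSO, Release/Acquire and the OCaml model, among others.
Their proof, the only one we know of, searches through all labeled graphs of small
pathwidth, and much of its length goes into discarding those that are not executions
of the program.
\emph{Can one search through executions directly?}

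\Paragraph{Our contributions.}
We show that one can, and obtain a short proof of the metatheorem in its full
generality.
The program is given as source code over explicitly listed finite domains, and the
memory model is part of the input (see Section~\ref{sec:prelim} for the definitions).

\begin{theorem}[{\cite[Theorem~1.1]{CSAP26}}]\label{thm:main}
There is a polynomial-space algorithm that takes a concurrent program $\Prog$ over
finite domains and a KAT expression defining a prefix-closed memory model $\MM$, and
decides whether $\Prog$ is robust against $\MM$.
\end{theorem}

As in~\cite{BM08,CSAP26}, we start from the fact that a smallest counterexample to
robustness is an $\SC$ execution with one additional event.
The proof then has two steps.

The first step \emph{generates} the counterexample (Section~\ref{sec:machine}).
We split each event into at most three actions: being issued by its thread, reading the
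memory, and writing the memory.
An $\SC$ interpreter finishes one event before it starts the next.
Our machine differs only in that two events may be unfinished at the same time.
This is enough to produce every smallest counterexample, and each completed run is an
execution of the program by construction.

The second step \emph{monitors} consistency while the machine runs
(Section~\ref{sec:monitor}).
An inconsistency is a closed walk that spells a word of a regular language, and the
event where this word starts may have been discarded long before the walk is closed.
We rotate the walk so that it starts where it is closed.
Finding it becomes a reachability query, which a small table answers.

The following table lists what these two steps replace.
\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Task & In~\cite{CSAP26} (Sections 3--5, Appendices C--E) & Here\\
\midrule
Describing candidates & path decompositions and a graph algebra & a five-rule machine\\
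Well-formedness & four automata & by construction\\
Agreement with $\Prog$ & an automaton matching guessed transitions & by construction\\
Consistency & two kinds of summaries, four saturation rules & one transitive closure\\
\bottomrule
\end{tabular}
\end{center}
The only results we use without proof are the translation of regular expressions to
automata and Savitch's theorem.
Section~\ref{sec:related} credits the ideas that we take from earlier work.
We do not reprove the other results of~\cite{CSAP26}, such as the extension to models
that are only assumed to have witnesses of small pathwidth (Theorem~5.4 there), or the
undecidability result (Theorem~1.2 there).

\section{Preliminaries}\label{sec:prelim}

This section recalls the setting of~\cite{CSAP26}, to which we add no assumption.

\subsection{Execution Graphs and Programs}

\Paragraph{Events.}
There are finite sets of threads $\Tid$, locations $\Loc$, values and annotations.
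A \emph{label} specifies a thread, an annotation, and one of four operations: a read of
a value from a location, a write of a value to a location, a read-modify-write (RMW)
that reads one value and writes one value on a location, or a fence.
We write $\Lab$ for the set of labels, and $\mathsf{R}$ and $\mathsf{RMW}$ for the sets
of read and RMW labels.
An \emph{event} is an identifier with a label.
Reads and RMWs are called \emph{readers}, and writes and RMWs are called \emph{writers}.

\Paragraph{Execution graphs.}
A \emph{graph} $G=\tuple{E,\sbef,\rf,\mb}$ is a finite set of events with three binary
relations, taken up to renaming of identifiers.
It is an \emph{execution graph} if the following hold.
\begin{itemize}
\item The events of each thread can be linearly ordered so that $\sbef$ consists
exactly of the edges from each event to the next one of its thread.
\item The writers of each location can be linearly ordered so that $\mb$ consists
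exactly of the edges from each writer to the next one on its location.
\item $\rf$ consists of exactly one edge into each reader. This edge comes from a writer
on the same location, the \emph{source} of the reader, which writes the value being read.
\end{itemize}
The two families of linear orders are $\po\triangleq\sbef^+$ and $\mo\triangleq\mb^+$.

\Paragraph{Programs.}
A program $\Prog$ gives each thread $t$ a finite transition system $\Prog_t$ with an
initial state, in which each transition is silent or emits a label of $t$.
An \emph{execution of $\Prog$} is an execution graph in which, for each $t$, the labels
of the events of $t$, in $\po$ order, are emitted by some run of $\Prog_t$ from its
initial state.
This run may stop anywhere.

In~\cite{CSAP26}, $\Prog_t$ is given by code with registers, nondeterministic choice,
conditional jumps, memory accesses and fences.
A state is a program counter with a valuation of the registers, so $\Prog_t$ may be
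exponentially large.
Let $N$ be the size of the input, that is, of the code, the listed domains and the
memory model.
We use only that a state has $\mathrm{poly}(N)$ bits, and that the initial state and the
transitions can be recognized in time $\mathrm{poly}(N)$.
For a transition, this amounts to evaluating one instruction.

\subsection{Memory Models}

\Paragraph{KAT expressions.}
Expressions are generated by
\[
\varphi ::= [\tau]\mid\sbef\mid\rf\mid\mb\mid\varphi\cup\varphi\mid\varphi;\varphi
\mid\varphi^+\mid\varphi^{-1},
\]
where a \emph{test} $\tau\subseteq\Lab$ has membership decidable in time
$\mathrm{poly}(N)$.
In any graph $G$, an expression $\varphi$ denotes a relation $G.\varphi$ on the events.
Here $[\tau]$ is the identity on the events with label in $\tau$, and the operators are
union, composition, transitive closure and inverse.
We write $G\models\varphi$, and call $G$ \emph{$\varphi$-consistent}, if $G.\varphi$ is
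irreflexive.
A \emph{memory model} is an expression.
In particular,
\[
\SC\triangleq(\po\cup\rf\cup\mo\cup\fr)^+,
\qquad\text{where}\qquad
\fr\triangleq([\mathsf{R}];\rf^{-1};\mo)\cup([\mathsf{RMW}];\rf^{-1};\mo;\mo).
\]

\Paragraph{Prefix-closedness.}
An event $e$ of an execution graph $G$ is \emph{maximal} if no $\sbef$- or $\rf$-edge
leaves it.
Deleting such an event, and restricting $\po$, $\rf$ and $\mo$ to the others, gives an
execution graph $G\setminus\{e\}$.
A model $\MM$ is \emph{prefix-closed} if from each non-empty $\MM$-consistent execution
graph some maximal event can be deleted so that the result is $\MM$-consistent.

\Paragraph{Robustness.}
$\Prog$ is \emph{robust} against $\MM$ if it has the same $\MM$-consistent and
$\SC$-consistent executions.
By the convention of~\cite{CSAP26}, every memory model admits all $\SC$-consistent
execution graphs.
Hence $\Prog$ is not robust iff it has a \emph{witness}, that is, an execution $G$ with
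$G\models\MM$ and $G\not\models\SC$.

\subsection{KAT Automata}\label{sec:nfa}

Inversion reverses compositions, commutes with $\cup$ and $^+$, fixes tests, and cancels
itself.
So, in any expression $\varphi$, we may push it down to the symbols $\sbef,\rf,\mb$.
Then $\varphi$ is a regular expression whose letters are tests, these three symbols,
and their inverses.
Thompson's construction~\cite{Thompson68} yields in polynomial time an automaton with
$\epsilon$-transitions for the same language, with a set $Q$ of $O(|\varphi|)$ states,
one initial state $\init$, and one accepting state $\fin\neq\init$.
Let $\K$ be this automaton, with each $\epsilon$ replaced by $[\Lab]$, which denotes the
identity.

For a graph $G$, the \emph{product} $G\times\K$ is the digraph on $E\times Q$ with an
arc $\tuple{e,q}\to\tuple{e',q'}$ whenever $\K$ has a transition $q\edge{l}q'$ with
$\tuple{e,e'}\in G.l$.
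As composition distributes over unions, $G.\varphi$ is the union of the relations
$G.l_1;\dots;G.l_m$ over the words $l_1\cdots l_m$ accepted by $\K$.
That is, $\tuple{e,e'}\in G.\varphi$ iff the product has a path from $\tuple{e,\init}$
to $\tuple{e',\fin}$.
Paths may repeat vertices throughout.
We call such a path a \emph{violation} if $e=e'$, so that
\begin{equation}\label{eq:violation}
G\not\models\varphi\quad\iff\quad G\times\K\text{ contains a violation.}
\end{equation}

\section{A Machine for Generating Witnesses}\label{sec:machine}

In this section we define a nondeterministic machine $\Mach$ that runs $\Prog$ and
builds a graph, starting from the empty one.
The machine does not depend on the memory model.

\Paragraph{Actions.}
Every event $e$ has an action $\Issue(e)$.
A reader also has an action $\Read(e)$, and a writer an action $\Write(e)$.
An event performs each of its actions once, in any order.
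It is \emph{open} from its creation until it has performed all of them.

\Paragraph{States.}
The machine holds a state of each $\Prog_t$, at first the initial one, and the open
events with their remaining actions.
It also holds a pointer $\last(t)$ for each thread $t$ and a pointer $\mem(x)$ for each
location $x$.
Pointers refer to events, and are initially undefined.

\Paragraph{Transition rules.}
There are five kinds of moves.
In the last three, $e$ is an open event that has yet to perform the action, $t$ is its
thread, and $x$ is its location, if it has one.
\begin{itemize}
\item $\Silent$: some thread takes a silent transition.
\item $\Open$: provided that fewer than two events are open, create an event with an
arbitrary label.
\item $\Issue(e)$: $\Prog_t$ takes a transition that emits the label of $e$.
Add $\last(t)\edge{\sbef}e$ if $\last(t)$ is defined. Then set $\last(t):=e$.
\item $\Read(e)$: provided that $\mem(x)$ is defined and writes the value that $e$
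reads, add $\mem(x)\edge{\rf}e$.
\item $\Write(e)$: add $\mem(x)\edge{\mb}e$ if $\mem(x)$ is defined.
Then set $\mem(x):=e$.
\end{itemize}
A finite run is \emph{complete} if no event is open at its end.
The three actions mirror the three conditions on execution graphs, which gives the
following lemma.

\begin{lemma}\label{lem:sound}
Every complete run of $\Mach$ builds an execution of $\Prog$.
\end{lemma}

\Paragraph{Generating witnesses.}
The second open event lets the machine go beyond $\SC$.
Consider store buffering, where one thread performs $\wt(x,0),\wt(y,0)$, a second
performs $\wt(x,1),\rd(y,0)$, and a third performs $\wt(y,1)$ followed by $e=\rd(x,0)$.
The machine opens $e$ and runs the other five events one at a time, in the order listed.
It performs $\Read(e)$ just after $\wt(x,0)$, and $\Issue(e)$ at the end.
The resulting graph has the $\SC$-cycle
\[
\wt(x,1)\edge{\po}\rd(y,0)\edge{\fr}\wt(y,1)\edge{\po}e\edge{\fr}\wt(x,1).
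\]
For a prefix-closed model, every smallest witness arises in this way.
One event $e$ stays open while the others run sequentially.
It reads when its source is in memory, writes at a moment when no reader can notice, and
is issued last.

\begin{lemma}\label{lem:complete}
If $\Prog$ is not robust against a prefix-closed memory model $\MM$, then some complete
run of $\Mach$ builds a witness.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:machine}.

\section{A Monitor for Recognizing Consistency}\label{sec:monitor}

The graph built by $\Mach$ may be too large to store.
Here we decide its consistency while it is being built (Section~\ref{sec:table}), and
then deduce Theorem~\ref{thm:main} (Section~\ref{sec:complexity}).

\subsection{Recognizing Consistency}\label{sec:table}

Consider an initially empty graph in which some events are marked as \emph{live}, and
which changes by two kinds of \emph{updates}.
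An \emph{addition} inserts either a new live event without edges, or an edge whose
endpoints are live.
A \emph{release} permanently unmarks a live event.
If at most $k$ events are ever live together, updates can refer to them by the names
$1,\dots,k$, which are reused after release.

\begin{lemma}\label{lem:monitor}
There is a deterministic algorithm that, given a KAT expression $\varphi$ and a number
$k$, reads a sequence of updates with at most $k$ events live at any time, and reports
after each update whether the current graph is $\varphi$-consistent.
Apart from $\varphi$, it stores $O(k^2|\varphi|^2)$ bits between updates.
Each update takes time polynomial in $k$, $|\varphi|$ and the cost of evaluating a test.
\end{lemma}

We call this algorithm the \emph{monitor} for $\varphi$.
We describe it now, and give the proofs in Appendix~\ref{app:monitor}.

\Paragraph{Rotating a violation.}
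Let $\K$ be the automaton of $\varphi$ from Section~\ref{sec:nfa}.
The digraph $D(G)$ consists of two disjoint copies of $G\times\K$, in which a vertex $v$
is written $v^0$ and $v^1$ respectively, together with one \emph{bridge}
\[
\tuple{f,\fin}^0\to\tuple{f,\init}^1\qquad\text{for each event }f.
\]
A path in $D(G)$ can follow the end of a violation in the first copy, cross a bridge,
and follow the beginning of the violation in the second copy.

\begin{lemma}\label{lem:rotate}
A vertex $v$ of $G\times\K$ lies on a violation iff $D(G)$ has a path from $v^0$ to
$v^1$.
\end{lemma}

\Paragraph{States.}
Call a vertex \emph{live} if its event is live.
The monitor stores a binary relation $T$ on the live vertices of $D(G)$, initially
empty, and a flag, initially down.
The table $T$ records reachability in $D(G)$, including along paths through released
events.
The monitor reports $G\models\varphi$ iff the flag is down.

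\Paragraph{Transition rules.}
On a release, the monitor restricts $T$ to the vertices that remain live.
On an addition, it computes the set $A$ of arcs that the addition contributes to $D(G)$.
\begin{itemize}
\item A new event $e$ contributes its bridge, and the arcs
$\tuple{e,q}^i\to\tuple{e,q'}^i$ for each transition $q\edge{[\tau]}q'$ such that $\tau$
contains the label of $e$.
\item A new edge $e\edge{b}e'$ contributes the arcs $\tuple{e,q}^i\to\tuple{e',q'}^i$
for each transition $q\edge{b}q'$, and the arcs $\tuple{e',q}^i\to\tuple{e,q'}^i$ for
each transition $q\edge{b^{-1}}q'$.
\end{itemize}
Here $i$ ranges over $\{0,1\}$.
The monitor then sets
\[
T:=(T\cup A)^*,
\]
the reflexive-transitive closure on the live vertices.
If $T$ now contains a pair $\tuple{v^0,v^1}$, it raises the flag, which then stays up.

\subsection{The Complexity of Robustness}\label{sec:complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
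In a run of $\Mach$, call an event live if it is open or some pointer refers to it.
At most $k\triangleq|\Tid|+|\Loc|+2$ events are live at any time.
The machine adds edges only between live events, and sets pointers only to open events.
So each move amounts to at most one addition, followed by some releases.

Guess a run of $\Mach$ move by move, and pass its updates to the monitors for $\MM$ and
for $\SC$.
Accept if, after some move, no event is open and the monitors report $G\models\MM$ and
$G\not\models\SC$.
By Lemmas~\ref{lem:sound} and~\ref{lem:monitor}, acceptance implies that $G$ is a
witness.
By Lemmas~\ref{lem:complete} and~\ref{lem:monitor}, if $\Prog$ is not robust then some
guess leads to acceptance.

The procedure need not store the graph.
It keeps the thread states, the pointers, the labels and remaining actions of at most
$k$ live events, and the two monitors.
This takes $\mathrm{poly}(N)$ bits, and each move is guessed and carried out in time
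$\mathrm{poly}(N)$.
Hence non-robustness is decided in nondeterministic polynomial space.
The theorem follows, since $\NPSPACE=\PSPACE$~\cite{Savitch70} and $\PSPACE$ is closed
under complement.
\end{proof}

\section{Related Work}\label{sec:related}

Several ingredients of the proof have earlier sources, which we record here.

\Paragraph{Smallest witnesses.}
Reducing robustness to executions that are one step away from $\SC$ goes back to the
borderline executions of Burckhardt and Musuvathi~\cite{BM08}, and also underlies the
work of Lahav and Margalit~\cite{LM19}.
Our pointers hold the last event of each thread and the last writer of each location.
These are the events used to bound the treewidth of $\SC$ in~\cite{CP26} and its
pathwidth in~\cite{CSAP26}.
The first two paragraphs of our proof of Lemma~\ref{lem:complete} repeat arguments from
Lemmas~3.3 and~3.2 of~\cite{CSAP26}.

\Paragraph{Operational searches.}
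Separating the issue of an instruction from its effect on memory is familiar from
store buffers, and robustness against TSO can be decided by letting only one thread
delay its stores~\cite{BDM13}.
Our machine applies a restriction of this kind to all prefix-closed models at once.
Section~6 of~\cite{CSAP26} also runs the threads operationally.
That variant retains the graph algebra, the well-formedness automata and the
consistency automata, and additionally needs a canonical version of pathwidth.

\Paragraph{Summaries and rotations.}
Keeping only the reachability between boundary vertices is as old as Shepherdson's
treatment of two-way automata~\cite{Shepherdson59}.
It appears in atomicity monitoring~\cite{FM08}, and as the path summaries
of~\cite{CSAP26}.
Our two copies are the classical construction for the cyclic shift of a regular
language~\cite{Maslov70,JO08}.
\textsc{Kater}~\cite{Kater23} compiles memory models to automata, uses rotations to
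compare irreflexivity constraints, and checks consistency incrementally on a stored
graph.
The entries of our table that lead from the first copy to the second play the role of
the cycle summaries of~\cite{CSAP26}.
Because they are ordinary reachability facts, they need no update rules or invariant of
their own.
Finally, Nakamura~\cite{Nakamura25} handles closed walks in relational Kleene algebra in
$\PSPACE$, using automata on path decompositions. We do not rely on that result.

\section{Conclusion}

We have reproved that robustness of finite-domain programs against prefix-closed KAT
memory models is in $\PSPACE$, using a machine with two open events and one
reachability table for each of $\MM$ and $\SC$.
The two hypotheses on the model are used separately: prefix-closedness only in
Lemma~\ref{lem:complete}, and KAT-definability only in Lemma~\ref{lem:monitor}.
A polynomial-space monitor for a richer language of constraints on the same graphs
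would therefore extend the theorem to the prefix-closed models of that language.

\section*{Disclosure of AI Use}
This paper was written by an AI system. Its proofs have not been checked in a proof
assistant.

\appendix

\section{Proofs of Section~\ref{sec:machine}}\label{app:machine}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
In a complete run, every event performs each of its actions exactly once.
So the $\Issue$ moves chain the events of each thread $t$ by $\sbef$-edges, in the order
in which $\Prog_t$ emits their labels.
The $\Write$ moves chain the writers of each location by $\mb$-edges.
The $\Read$ moves give each reader exactly one $\rf$-edge, from a writer with the right
location and value.
No other edges are added.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Take a witness $G$ with as few events as possible.
It is non-empty, because the empty graph is $\SC$-consistent.
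Prefix-closedness gives a maximal event $e$ such that
$H\triangleq G\setminus\{e\}$ is $\MM$-consistent.
As $e$ is the last event of its thread, $H$ is an execution of $\Prog$.
It is too small to be a witness, so $H\models\SC$.

\SubParagraph{Ordering $H$.}
List the events of $H$ in an order $\sigma$ that extends the strict partial order
$H.\SC$.
We claim that
\begin{equation}\label{eq:latest}
\text{the source of each reader of $H$ is the last writer on its location before it in
$\sigma$.}
\end{equation}
Indeed, let $w\edge{\rf}r$ in $H$, so that $w$ precedes $r$.
Suppose that a writer $u$ on the same location lies strictly between them.
Since $\mo$ is linear on this location and $\sigma$ extends it, we have $w\edge{\mo}u$.
If $r$ is a read, then $r\edge{\fr}u$, although $u$ precedes $r$.
If $r$ is an RMW, then also $u\edge{\mo}r$, and so $r\edge{\fr}r$.
Both cases contradict the choice of $\sigma$.

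\SubParagraph{The run.}
First open $e$.
Then, for each event $f$ of $H$ in the order $\sigma$, open $f$ and perform those of
$\Issue(f)$, $\Read(f)$, $\Write(f)$ that it has, in this order.
Then perform $\Issue(e)$.
Insert the other actions of $e$ into this sequence as follows.
\begin{itemize}
\item If $e$ is a reader, put $\Read(e)$ directly after $\Write(w)$, where $w$ is the
source of $e$. Note that $w\neq e$, as $e$ is maximal.
\item If $e$ is a writer, put $\Write(e)$ directly before $\Write(w')$, where $w'$ is
the $\mb$-successor of $e$ in $G$. (If $w'$ is an RMW, this position is after
$\Read(w')$.) If $e$ has no $\mb$-successor, put $\Write(e)$ at the very end.
\end{itemize}
Only $e$ and the current event $f$ are ever open, and no event is open at the end.

\SubParagraph{The run builds $G$.}
The $\Issue$ actions of each thread $t$ occur in the order $G.\po$, since $\sigma$
extends $H.\po$ and $e$ is last in its thread.
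As $G$ is an execution of $\Prog$, they can follow a run of $\Prog_t$, with the necessary
$\Silent$ moves placed just before them.
They add exactly $G.\sbef$.

The $\Write$ actions of each location occur in the order $G.\mo$, since $\sigma$ extends
$H.\mo$ and $\Write(e)$ was inserted at the position of $e$ in $G.\mo$.
They add exactly $G.\mb$.

Finally, every $\Read$ action on a location $x$ finds the source of its event in
$\mem(x)$.
For $e$, this holds by the position of $\Read(e)$.
For the other readers it follows from~\eqref{eq:latest}, because $\Write(e)$, if present,
is either the last move or is overwritten by the next move.
So all $\Read$ actions are enabled, and they add exactly $G.\rf$.
\end{proof}

\section{Proofs of Section~\ref{sec:monitor}}\label{app:monitor}

\begin{proof}[Proof of Lemma~\ref{lem:rotate}]
No arc leads from the second copy to the first, so a path from $v^0$ to $v^1$ crosses
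exactly one bridge.
Such a path therefore exists iff, for some event $f$, the product $G\times\K$ has a path
from $v$ to $\tuple{f,\fin}$ and a path from $\tuple{f,\init}$ to $v$.
Taken in the opposite order, two such paths form a violation through $v$, and every
violation through $v$ splits in this way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monitor}]
$D(G)$ has at most $2k|Q|=O(k|\varphi|)$ live vertices, which gives the bounds on space
and time.

\SubParagraph{The table.}
We show by induction on the updates that $T$ is the reachability relation of $D(G)$,
restricted to the live vertices.
This holds for the empty graph, and it is preserved by a release, which does not change
$D(G)$.
After an addition, every pair in $(T\cup A)^*$ is joined by a path.
Conversely, take a path between live vertices and remove from it the arcs of $A$.
Both ends of every arc of $A$ are live.
So each remaining piece of positive length is a path of the previous digraph with live
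ends, and these ends form a pair of $T$.
Hence the ends of the whole path form a pair of $(T\cup A)^*$.

\SubParagraph{The flag.}
By~\eqref{eq:violation}, it remains to show that the flag is up iff $G\times\K$ contains
a violation.
When the flag is raised, a violation exists by Lemma~\ref{lem:rotate}, and it persists
because $G\times\K$ only grows.
Conversely, suppose that a violation exists, and consider the first addition after which
there was one.
That violation has positive length, as $\init\neq\fin$, and it did not exist before.
So it uses an arc contributed by this addition, and thus visits a vertex $v$ that is
live at that moment.
By Lemma~\ref{lem:rotate}, the updated table contains $\tuple{v^0,v^1}$, and the flag is
raised.
\end{proof}

\end{document}
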